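\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{rmk}{Remark}
\newcommand{\HK}{\mathcal H_K}
\newcommand{\fh}{f_{\widehat D,\lambda_1,\lambda_2}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\N}{\mathcal N}
\newcommand{\G}{\mathcal G}
\newcommand{\T}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Sharp Learning Rates and Second-Stage Sample Sizes\\
for Multi-Penalty Distribution Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distribution regression learns from $n$ labelled probability measures, each of which is seen
only through $d$ random draws. We determine how large $d$ has to be. Assume a regularity
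condition of order $r\in(0,1]$, a capacity condition of order $\beta\in(0,1]$, and an
$\alpha$-H\"older kernel on characteristic mean embeddings. We prove that the multi-penalty
scheme of Yu and Ho has error
$\mathcal O(n^{-r/(2r+\beta)}+d^{-\alpha\min\{r,1/2\}})$, where the output is clipped if
$2r+\beta\le1$. We also prove that no algorithm does better in the worst case under these
assumptions. The second-stage size needed for the one-stage rate is therefore of exact order
$n^{\max\{2r,1\}/(\alpha(2r+\beta))}$. For $r\ge1/2$ the known sufficient size was
$n^{(2r+1)/(\alpha(2r+\beta))}$. For Gaussian and linear kernels the square root of that size
suffices, which improves on a result of Bachoc, B\'ethune, Gonz\'alez-Sanz and Loubes. The
sharp size also suffices for distributed learning, with more local machines than were
previously allowed.
\end{abstract}

\section{Introduction}\label{sec1}

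In many learning tasks a label belongs to a whole population, while the learner observes only
a few members of that population. Multi-instance learning and ecological inference are typical
examples. Distribution regression models such tasks by two stages of sampling. Let
$\widetilde X$ be a compact metric space. In the first stage, pairs $(x_i,y_i)$,
$i=1,\dots,n$, are drawn independently from a meta distribution, where $x_i$ is a Borel
probability measure on $\widetilde X$ and $y_i\in\mathbb R$. In the second stage,
conditionally on these pairs, independent points $x_{i,1},\dots,x_{i,d_i}$ are drawn from each
$x_i$. We call these points the $i$-th \emph{bag}. The learner receives
$\widehat D=\{(\{x_{i,s}\}_{s=1}^{d_i},y_i)\}_{i=1}^n$.

Let $\widetilde K$ be a Mercer kernel on $\widetilde X$ with reproducing kernel Hilbert space
(RKHS) $H$. A probability measure $x$ is represented by its mean embedding
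$\mu_x=\int\widetilde K(\cdot,v)\,dx(v)\in H$, and $\widetilde K$ is called
\emph{characteristic} if $x\mapsto\mu_x$ is injective. The mean embeddings form a compact set
$X_\mu\subset H$. Write $D=\{(\mu_{x_i},y_i)\}_{i=1}^n$, let $\rho$ be the law of
$(\mu_x,y)$, and let $f_\rho(\mu_x)=E[y\mid\mu_x]$ be the function to be learned. Given a
Mercer kernel $K$ on $X_\mu$ with RKHS $(\HK,\|\cdot\|_K)$, Yu and Ho \cite{YH} introduced
the multi-penalty scheme
\begin{equation}\label{alg}
\fh=\arg\min_{f\in\HK}\Big\{\frac1n\sum_{i=1}^n\big(f(\mu_{\hat x_i})-y_i\big)^2
+\lambda_1\|f\|_K^2+\lambda_2\|V_Df\|_K^2\Big\}.
\end{equation}
Here $\hat x_i$ is the empirical measure of the $i$-th bag, and $V_D$ is a bounded operator on
$\HK$ which may depend measurably on the first-stage sample. The choice $\lambda_2=0$ gives
the ridge regression scheme of \cite{Sz,FGZ}. Yu and Ho also considered the distributed
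estimator
\begin{equation}\label{dis}
\overline{\fh}=\frac1m\sum_{j=1}^mf_{\widehat D_j,\lambda_1,\lambda_2},
\end{equation}
obtained by splitting the data into $m$ parts of equal size.

The question specific to two-stage sampling is how large the bags must be for the learner to do
as well as if the measures $x_i$ were known. Let $r$, $\beta$ and $\alpha$ be the regularity,
capacity and H\"older indices defined in Section~\ref{sec2}. The main rate theorem of
\cite{YH} states that for $1/2\le r\le1$ the scheme \eqref{alg} has the one-stage minimax rate
$n^{-r/(2r+\beta)}$ when the bags have size $n^{(2r+1)/(\alpha(2r+\beta))}$. For $r<1/2$ they
obtain the slower rate $n^{-r/(1+\beta)}$.

Our main contribution is to find the minimax rate in both sample sizes. With bags of size $d$
it is
\[
n^{-\frac r{2r+\beta}}+d^{-\alpha\min\{r,1/2\}},\qquad 0<r,\beta,\alpha\le1.
\]
It is attained by \eqref{alg}, after clipping if $2r+\beta\le1$. This lowers the required bag
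size by a power of $n$, gives the optimal rate throughout the hard learning range $r<1/2$, and
shows that neither can be improved under these assumptions. We further obtain a smaller bag
size for smooth kernels, and we extend the upper bound to \eqref{dis}. A comparison with the
literature, including the work that followed \cite{YH}, is given in Section~\ref{sec3}.

\section{Notation, assumptions and main results}\label{sec2}

Put $K_\mu=K(\mu,\cdot)$. We assume that $|y|\le M$ almost surely, that
$\widetilde K(v,v)\le B_{\widetilde K}$ and $K(\mu,\mu)\le\kappa^2$ with $\kappa\ge1$, and that
for some $\alpha\in(0,1]$ and $L>0$
\begin{equation}\label{holder}
\|K_\mu-K_{\mu'}\|_K\le L\|\mu-\mu'\|_H^\alpha,\qquad\mu,\mu'\in X_\mu .
\end{equation}
We also assume that the embedding retains the conditional mean of the label:
\begin{equation}\label{suff}
E[y\mid x]=f_\rho(\mu_x).
\end{equation}
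This holds automatically if $\widetilde K$ is characteristic, which is the case singled out in
\cite{YH}. It is not among the formal hypotheses of that paper. Remark~\ref{need} shows that
Theorem~\ref{thm1} below is false without it.

Let $\rho_{X_\mu}$ be the law of $\mu_x$, let $\|\cdot\|_\rho$ be the norm of
$L^2_{\rho_{X_\mu}}$, and let $L_Kf=\int f(\mu)K_\mu\,d\rho_{X_\mu}(\mu)$. The operator $L_K$
is positive and of trace class both on $L^2_{\rho_{X_\mu}}$ and on $\HK$, with the same nonzero
eigenvalues $\sigma_j$. The \emph{regularity condition} is
\begin{equation}\label{reg}
f_\rho=L_K^rg_\rho,\qquad\|g_\rho\|_\rho\le R,\qquad0<r\le1 .
\end{equation}
We write $r_0=\min\{r,1/2\}$. The effective dimension and its logarithmic counterpart are
\[
\N(\lambda)=\sum_j\frac{\sigma_j}{\sigma_j+\lambda},\qquad
\G(\lambda)=\sum_j\log\Big(1+\frac{\sigma_j}\lambda\Big)=\int_\lambda^\infty\N(t)\frac{dt}t .
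\]
Note that $\N\le\G$. The \emph{capacity condition} is
\begin{equation}\label{cap}
\N(\lambda)\le\mathcal C_0\lambda^{-\beta}\quad\text{for all }\lambda>0,\qquad0<\beta\le1 .
\end{equation}
It implies $\G(\lambda)\le\mathcal C_0\beta^{-1}\lambda^{-\beta}$. For the second penalty we
assume
\begin{equation}\label{pen}
\|V_D^TV_D\|\le c_V\ \text{ almost surely},\qquad
0\le c_V\lambda_2\le\lambda_1^{\max\{r+1/2,\,1\}} .
\end{equation}
For $\lambda_1\le1$ this includes the choice $2c_V\lambda_2=\lambda_1^{\max\{2r,1\}}$ of
\cite{YH}, and also $\lambda_2=0$.

The bag sizes are deterministic and satisfy $d_i\ge d$. Put
\[
e_i=K_{\mu_{\hat x_i}}-K_{\mu_{x_i}},\qquad\eps=L(B_{\widetilde K}/d)^{\alpha/2}.
\]
Since $E[\|\mu_{\hat x_i}-\mu_{x_i}\|_H^2\mid x_i]\le B_{\widetilde K}/d$, condition
\eqref{holder} and Jensen's inequality give
\begin{equation}\label{eps}
E\big[\|e_i\|_K^2\mid x_i\big]\le\eps^2 .
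\end{equation}
Let $\eta$ be the least number such that $\|E[e_i\mid x_i]\|_K\le\eta$ almost surely for every
$i$. Then $\eta\le\eps$. Finally, let $\pi_M(t)=\max\{-M,\min\{t,M\}\}$ be the clipping map.

The boundedness assumptions and \eqref{holder}, \eqref{suff}, \eqref{reg}, \eqref{pen} are in
force in all upper bounds. We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on
$M,R,B_{\widetilde K},\kappa,L,\alpha,r$, and on $\beta,\mathcal C_0,L'$ when these occur in the
hypotheses. Our first result is an error bound which needs no capacity condition.

\begin{thm}\label{thm1}
If $d^{-\alpha}\le\lambda_1\le1$, then
\begin{equation}\label{general}
E\big\|\pi_M(\fh)-f_\rho\big\|_\rho\lesssim
\lambda_1^r+\sqrt{\frac{1+\G(\lambda_1)}n}+\eta+\frac1{d^{\alpha}\sqrt{\lambda_1}} .
\end{equation}
If in addition
\begin{equation}\label{large}
n\lambda_1\ge90\kappa^2\log(e/\lambda_1),
\end{equation}
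then \eqref{general} holds without $\pi_M$ and with $\N$ in place of $\G$.
\end{thm}

The last two terms of \eqref{general} are $\mathcal O(d^{-\alpha/2})$. The corresponding term
in \cite[Theorem 1]{YH} is of order at least $d^{-\alpha/2}\lambda_1^{-1/2}$. Removing the
factor $\lambda_1^{-1/2}$ leads to our main rate.

\begin{thm}\label{thm2}
Assume \eqref{cap} and take $\lambda_1=\max\{n^{-1/(2r+\beta)},d^{-\alpha r_0/r}\}$. Then for
all $n,d\ge1$,
\begin{equation}\label{rate}
E\big\|\pi_M(\fh)-f_\rho\big\|_\rho\lesssim n^{-\frac r{2r+\beta}}+d^{-\alpha r_0}.
\end{equation}
If $2r+\beta>1$, and in particular if $r\ge1/2$, the same holds without $\pi_M$. Thus the rate
$n^{-r/(2r+\beta)}$ is attained as soon as
\begin{equation}\label{size}
d\ge n^{\frac{\max\{2r,1\}}{\alpha(2r+\beta)}} .
\end{equation}
\end{thm}

We next state the matching lower bound. Fix $r,\beta,\alpha\in(0,1]$. Call a triple
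$\mathcal K=(\widetilde X,\widetilde K,K)$ \emph{admissible} if $\widetilde K$ is
characteristic and the assumptions on the kernels hold with $B_{\widetilde K}=1$ and
$\kappa=L=2$. Define
\[
\mathfrak R_{n,d}(\mathcal K)=\inf_{\hat f}\ \sup\ E\|\hat f-f_\rho\|_\rho .
\]
The supremum runs over all meta distributions with $|y|\le1$ which satisfy \eqref{reg} with
$R=1$ and \eqref{cap} with $\mathcal C_0=4$. The infimum runs over all estimators based on $n$
labelled bags of size $d$. The estimator may depend on $\mathcal K$ and on all the parameters.

\begin{thm}\label{thm3}
{\rm(a)} Let $(\omega_d)$ be any nonincreasing sequence in $(0,1]$ that tends to $0$. There is
an admissible triple $\mathcal K$ such that
\[
\mathfrak R_{n,d}(\mathcal K)\ge\tfrac1{70}\,(\omega_d/d)^{\alpha r_0}
\qquad\text{for all }n,d\ge1 .
\]
{\rm(b)} There are $c,C>0$, depending only on $r,\beta,\alpha$, such that for all $n,d\ge1$,
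\[
c\big(n^{-\frac r{2r+\beta}}+d^{-\alpha r_0}\big)\le
\sup_{\mathcal K\ \mathrm{admissible}}\mathfrak R_{n,d}(\mathcal K)\le
C\big(n^{-\frac r{2r+\beta}}+d^{-\alpha r_0}\big).
\]
\end{thm}

By (b), the order of the bag size in \eqref{size} is necessary as well as sufficient. By (a),
its exponent cannot be lowered even if the constants are allowed to depend on the kernels.
These are worst-case statements, and a kernel with more smoothness than \eqref{holder} can do
better. Suppose that $K(\mu,\mu')=\langle\Phi(\mu),\Phi(\mu')\rangle$ for a map $\Phi$ into a
real Hilbert space, and that for each $\mu\in X_\mu$ there is a bounded linear map $J_\mu$ on
$H$ with
\begin{equation}\label{smooth}
\|\Phi(\mu')-\Phi(\mu)-J_\mu(\mu'-\mu)\|\le L'\|\mu'-\mu\|_H^2,\qquad\mu'\in X_\mu .
\end{equation}

\begin{thm}\label{thm4}
Assume \eqref{cap}, \eqref{smooth}, $\alpha=1$ and $1/2\le r\le1$. Take
$\lambda_1=\max\{n^{-1/(2r+\beta)},d^{-2/(2r+1)}\}$. Then
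\[
E\big\|\fh-f_\rho\big\|_\rho\lesssim n^{-\frac r{2r+\beta}}+d^{-\frac{2r}{2r+1}} .
\]
Thus $d\ge n^{\frac{2r+1}{2(2r+\beta)}}$ suffices for the rate $n^{-r/(2r+\beta)}$. The
hypotheses on $K$ hold for the linear kernel $\langle\mu,\mu'\rangle_H$ and for every Gaussian
kernel $\exp(-\|\mu-\mu'\|_H^2/(2\tau^2))$.
\end{thm}

Our last result concerns the distributed estimator. Here \eqref{pen} is imposed on each
$V_{D_j}$.

\begin{thm}\label{thm5}
Assume \eqref{cap}, $2r+\beta>1$ and \eqref{size}. Take $\lambda_1=n^{-1/(2r+\beta)}$ and
\begin{equation}\label{machines}
m\le\frac{n^{\frac{2r+\beta-1}{2r+\beta}}}{90\kappa^2\log(en)} .
\end{equation}
Suppose that either the operators $V_{D_j}$ do not depend on the labels, or
$c_V\lambda_2\le\lambda_1/\sqrt m$. Then
\[
E\big\|\overline{\fh}-f_\rho\big\|_\rho\lesssim n^{-\frac r{2r+\beta}} .
\]
\end{thm}

\section{Related work and discussion}\label{sec3}

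The rate $n^{-r/(2r+\beta)}$ is the one-stage minimax rate of Caponnetto and De Vito
\cite{CDV}. Szab\'o et al.\ \cite{Sz} first attained it under two-stage sampling, and Fang, Guo
and Zhou \cite{FGZ} removed a logarithm from their bag size. The same exponent appears for
multiple penalties \cite{YH} and for stochastic gradient descent \cite{Mu}. The analyses of
coefficient-based regularization \cite{MSG} and of random features \cite{WLD} do not lower it.
The table lists exponents $\theta$ such that $d\approx n^{\theta/(2r+\beta)}$ yields the
one-stage rate. Logarithmic factors in earlier results are omitted.

\begin{center}
\begin{tabular}{llll}
\toprule
Kernel $K$ & Range & Earlier work & This paper\\
\midrule
H\"older & $1/2\le r\le1$ & $(2r+1)/\alpha$ \ \cite{Sz,FGZ,YH,Mu} & $2r/\alpha$, sharp\\
H\"older & $r<1/2$, $2r+\beta>1$ & $(2+\beta)/\alpha$ \ \cite{Mu} & $1/\alpha$, sharp\\
H\"older & $2r+\beta\le1$ & slower rates only \cite{YH,Mu} & $1/\alpha$, sharp\\
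Gaussian & $1/2<r\le1$ & at least $r+1$ \ \cite{BBGL} & $r+1/2$\\
\bottomrule
\end{tabular}
\end{center}

The smallest bag size we know of in earlier work is due to Bachoc, B\'ethune, Gonz\'alez-Sanz
and Loubes \cite{BBGL}. They take $K$ Gaussian and exploit the near-unbiasedness of the
empirical embedding. Our quantity $\eta$ and Theorem~\ref{thm4} build on this idea of theirs.
Their perturbation bound \cite[Theorem 3.4]{BBGL} contains a term of order $1/(\lambda_1d)$,
which calls for $\theta\ge r+1$. In their example $r=3/4$, $\beta=1/2$, they reduce the bag
size from $n^{5/4}$ to $n^{7/8}$. For these indices Theorem~\ref{thm2} gives $n^{3/4}$ for
every kernel with $\alpha=1$, and Theorem~\ref{thm4} gives $n^{5/8}$ for the Gaussian kernel.
Their paper also treats transport-based embeddings and stronger norms, which we do not.

The gain comes from a different error decomposition. The proofs in \cite{Sz,FGZ,YH,BBGL}
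compare the estimator with its first-stage counterpart. This measures the perturbations in
$\HK$, and the inverse operator then amplifies them by a negative power of $\lambda_1$. We do
not use a first-stage estimator. We regard the bags as the design of a regression problem in
which the labels are still conditionally centred. The second stage then enters as a residual of
size $\eps\|f_{\lambda_1}\|_K$, with $f_{\lambda_1}$ the data-free minimizer, and least
squares does not amplify residuals in the empirical norm.

For $2r+\beta<1$ the optimal parameter is smaller than $1/n$, so the empirical and population
operators need not be comparable. In one-stage learning, Steinwart, Hush and Scovel \cite{SHS}
obtained the optimal rate for clipped ridge regression under an additional $L^\infty$
embedding assumption. Jun, Cutkosky and Orabona \cite{JCO} obtained it without that assumption
for a clipped and randomized variant, through a bound involving $\G$, and conjectured that the
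randomization is unnecessary. So the one-stage rate is not new. However, their online-to-batch
argument does not cover a penalty that depends on the whole sample. We use instead a norm
comparison that is uniform over $\HK$ (Lemma~\ref{clip}). Its proof uses the PAC-Bayesian
method of Gaussian perturbations, applied to empirical quadratic forms by Audibert and Catoni
\cite{AC} and Oliveira \cite{Ol}. With $e_i=0$, our argument gives the rate
$n^{-r/(2r+\beta)}$ for clipped ridge regression without randomization.

We know of no earlier minimax lower bound in terms of $d$ for this model. Ours rests on the
classical fact that the values of a random polynomial over a finite field have limited
independence \cite{Jo}, which is also the basis of Shamir's secret sharing \cite{Sh}.

For distributed learning, \cite[Theorem 5]{YH} requires $r\ge1/2$ and
$m\le n^{(2r-1)/(2r+\beta)}$, which allows only one machine when $r=1/2$. The parameters used
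there satisfy $c_V\lambda_2\le\lambda_1/\sqrt m$ and, for large $n$, also \eqref{machines}.
The exponent in \eqref{machines} is known in one-stage learning \cite{LC,LWZ}.
Theorem~\ref{thm5} shows that it persists with the second penalty and with bags of the sharp
size.

\section{Error analysis and upper bounds on learning rates}\label{sec4}

Throughout this section we write $\lambda=\lambda_1$ and assume $d^{-\alpha}\le\lambda\le1$.
In particular $\eps^2\lesssim\lambda$. Put $\phi_i=K_{\mu_{x_i}}$ and
$\hat\phi_i=K_{\mu_{\hat x_i}}=\phi_i+e_i$. Give $\mathbb R^n$ the norm
$\|c\|_n^2=\frac1n\sum_ic_i^2$ and define the sampling operators
\[
Sf=(\langle f,\phi_i\rangle_K)_{i=1}^n,\qquad
\hat Sf=(\langle f,\hat\phi_i\rangle_K)_{i=1}^n,\qquad\text{so that}\quad
\hat S^Tc=\frac1n\sum_{i=1}^nc_i\hat\phi_i .
\]
Let $\hat L=\hat S^T\hat S$, $A=\hat L+\lambda I$ and $W=\lambda_2V_D^TV_D$. Then
$\fh=(A+W)^{-1}\hat S^Ty$ with $y=(y_i)_i$. Since $\hat L\preceq A$ and
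$\lambda I\preceq A\preceq A+W$, we have
\begin{equation}\label{contr}
\|A^{-1/2}\hat S^T\|\le1,\qquad\|A^{-1/2}\|\le\lambda^{-1/2},\qquad
\|A^{1/2}(A+W)^{-1}A^{1/2}\|\le1 .
\end{equation}

Let $f_\lambda=(L_K+\lambda I)^{-1}L_Kf_\rho\in\HK$. It satisfies
$\lambda f_\lambda=L_K(f_\rho-f_\lambda)$. By \eqref{reg} and the spectral theorem (see
\cite{SZ}),
\begin{equation}\label{approx}
\|f_\lambda-f_\rho\|_\rho\le R\lambda^r,\qquad
\|f_\lambda\|_K\le R\sup_{0<\sigma\le\kappa^2}\frac{\sigma^{r+1/2}}{\sigma+\lambda}
\le\kappa R\lambda^{r_0-1/2}.
\end{equation}
Split the residual of $f_\lambda$ on the observed data as
$y_i-f_\lambda(\mu_{\hat x_i})=\xi_i+b_i-u_i$, where
\[
\xi_i=y_i-f_\rho(\mu_{x_i}),\qquad b_i=(f_\rho-f_\lambda)(\mu_{x_i}),\qquad
u_i=\langle f_\lambda,e_i\rangle_K .
\]
This gives the error decomposition
\begin{equation}\label{decomp}
\fh-f_\lambda=(A+W)^{-1}(\hat S^T\xi+v),\qquad v=\hat S^T(b-u)-\lambda f_\lambda-Wf_\lambda .
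\end{equation}
By \eqref{contr},
\begin{equation}\label{basic}
\|A^{1/2}(\fh-f_\lambda)\|_K\le\T_1+\T_2,\qquad
\T_1=\|A^{-1/2}\hat S^T\xi\|_K,\quad\T_2=\|A^{-1/2}v\|_K .
\end{equation}
We first estimate $\T_1$ and $\T_2$, and then pass to the norm $\|\cdot\|_\rho$.

\subsection{Estimates in the second-stage empirical norm}

Let $\mathcal F$ be the $\sigma$-algebra generated by all the $x_i$ and all the bags. Given
$x_i$, the label $y_i$ is independent of the $i$-th bag. Hence \eqref{suff} shows that,
conditionally on $\mathcal F$, the $\xi_i$ are independent and centred, with variances at most
$M^2$.

\begin{pro}\label{noise}
We have $E\T_1^2\le\frac{M^2}n\big(4\N(\lambda)+2\eps^2/\lambda\big)\lesssim(1+\N(\lambda))/n$.
\end{pro}

\begin{proof}
Conditioning on $\mathcal F$ gives
\[
E[\T_1^2\mid\mathcal F]\le\frac{M^2}{n^2}\sum_i\langle\hat\phi_i,A^{-1}\hat\phi_i\rangle_K
=\frac{M^2}n\Tr(A^{-1}\hat L).
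\]
Let $P$ be the orthogonal projection of $\HK$ onto the span of the eigenvectors of $L_K$ with
$\sigma_j>\lambda$, and let $k$ be its rank. Let $\hat\sigma_1\ge\hat\sigma_2\ge\cdots$ be the
eigenvalues of $\hat L$. By Ky Fan's maximum principle,
$\sum_{j\le k}\hat\sigma_j\ge\Tr(P\hat L)$. Therefore
\[
\Tr(A^{-1}\hat L)\le k+\frac1\lambda\sum_{j>k}\hat\sigma_j
\le k+\frac1{\lambda n}\sum_{i=1}^n\|(I-P)\hat\phi_i\|_K^2 .
\]
Now $E\|(I-P)\phi_i\|_K^2=\sum_{\sigma_j\le\lambda}\sigma_j$. With \eqref{eps} we obtain
\[
E\Tr(A^{-1}\hat L)\le2\sum_j\min\{1,\sigma_j/\lambda\}+2\eps^2/\lambda
\le4\N(\lambda)+2\eps^2/\lambda .\qedhere
\]
\end{proof}

\begin{pro}\label{bias}
We have
\[
\big(E\T_2^2\big)^{1/2}\lesssim\lambda^r+\eta+\frac{\eps^2}{\sqrt\lambda}
+\frac{\lambda^{\max\{r,1/2\}}+\eps}{\sqrt{n\lambda}} .
\]
\end{pro}

\begin{proof}
The exponent in \eqref{pen} equals $1+r-r_0$. So \eqref{contr} and \eqref{approx} give
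\[
\|A^{-1/2}Wf_\lambda\|_K\le\lambda^{-1/2}\lambda^{1+r-r_0}\kappa R\lambda^{r_0-1/2}
=\kappa R\lambda^r .
\]
It remains to treat $v_0=\hat S^T(b-u)-\lambda f_\lambda$. Put
$\gamma=R\lambda^r+\eps\|f_\lambda\|_K$. By \eqref{eps} and \eqref{approx},
$(Eb_i^2)^{1/2}+(Eu_i^2)^{1/2}\le\gamma$.

Suppose first that $r\le1/2$. By \eqref{contr},
$\|A^{-1/2}v_0\|_K\le\|b-u\|_n+\sqrt\lambda\|f_\lambda\|_K$. The root mean square of the right
side is at most $\gamma+\sqrt\lambda\|f_\lambda\|_K$. This is $\lesssim\lambda^r$, because
$\eps\lesssim\sqrt\lambda$.

Suppose now that $r>1/2$. Then $\|f_\lambda\|_K\lesssim1$ and $\gamma\lesssim\lambda^r+\eps$.
Put $\bar u_i=E[u_i\mid x_i]$ and $c_i=b_i-(u_i-\bar u_i)$. Then
$|\bar u_i|\le\eta\|f_\lambda\|_K$, $Ec_i^2\le\gamma^2$, and
\[
v_0=v_1-\hat S^T\bar u,\qquad v_1=\frac1n\sum_{i=1}^nc_i\hat\phi_i-\lambda f_\lambda .
\]
Since $\phi_i$ is a function of $x_i$, we have
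$E[c_i\phi_i]=E[b_i\phi_i]=L_K(f_\rho-f_\lambda)=\lambda f_\lambda$. Hence
$Ev_1=\frac1n\sum_iE[c_ie_i]$, and $\|Ev_1\|_K\le\gamma\eps$ by the Schwarz inequality. The
vectors $c_i\hat\phi_i$ are independent, so $E\|v_1-Ev_1\|_K^2\le\kappa^2\gamma^2/n$. Apply
the first bound in \eqref{contr} to $\hat S^T\bar u$ and the second to $v_1$. This gives
\[
\big(E\|A^{-1/2}v_0\|_K^2\big)^{1/2}\le\eta\|f_\lambda\|_K+\frac{\gamma\eps}{\sqrt\lambda}
+\frac{\kappa\gamma}{\sqrt{n\lambda}} .
\]
Since $\gamma\eps/\sqrt\lambda\lesssim\lambda^r+\eps^2/\sqrt\lambda$, the claim follows.
\end{proof}

\subsection{Comparison of empirical and population norms}

We need the intrinsic-dimension Bernstein inequality \cite[Theorem 7.3.1]{Tr}. It passes from
matrices to separable Hilbert spaces by finite-dimensional compression; see \cite{Mi}. Let
$X_i$ be independent centred self-adjoint Hilbert--Schmidt operators with $\|X_i\|\le a$.
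Suppose that $\sum_iEX_i^2\preceq Q$, where $Q\ne0$ is of trace class. Then for
$t\ge\|Q\|^{1/2}+a/3$,
\begin{equation}\label{bern}
\mathrm{Prob}\Big\{\Big\|\sum_iX_i\Big\|>t\Big\}\le
\frac{8\Tr Q}{\|Q\|}\exp\Big(-\frac{t^2/2}{\|Q\|+at/3}\Big).
\end{equation}
Put $\Theta=\|L_K^{1/2}A^{-1/2}\|$. Then $\|f\|_\rho\le\Theta\|A^{1/2}f\|_K$ for all
$f\in\HK$.

\begin{lem}\label{theta}
If \eqref{large} holds, then $E[\Theta^2\T_l^2]\lesssim E\T_l^2+\lambda^2$ for $l=1,2$.
\end{lem}

\begin{proof}
Let $\bar L=E\hat L$, $\bar A=\bar L+\lambda I$ and $a=\kappa^2/(n\lambda)\le1/90$. The
independent operators $Z_i=\frac1n\bar A^{-1/2}(\hat\phi_i\otimes\hat\phi_i)\bar A^{-1/2}$
satisfy $0\preceq Z_i\preceq aI$. So $X_i=Z_i-EZ_i$ satisfies $\|X_i\|\le a$ and
\[
\sum_iEX_i^2\preceq a\bar A^{-1}\bar L\preceq Q:=a(\bar A^{-1}\bar L+P_1),
\]
where $P_1$ is any orthogonal projection of rank one. We have $a\le\|Q\|\le2a$ and
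$\Tr Q\le a(1+\kappa^2/\lambda)$. As $\sqrt{2a}+a/3<1/2$, we may use \eqref{bern} with
$t=1/2$. Together with \eqref{large}, it shows that the event
$\Omega=\{\|\sum_iX_i\|\le1/2\}$ satisfies
\[
\mathrm{Prob}(\Omega^c)\le8(1+\kappa^2/\lambda)\,e^{-1/(18a)}\le16\kappa^2\lambda^4 .
\]
Since $\sum_iX_i=\bar A^{-1/2}A\bar A^{-1/2}-I$, we have $\bar A\preceq2A$ on $\Omega$. For
each fixed $f\in\HK$,
\[
\|f\|_\rho^2=\frac1n\sum_iE\langle f,\hat\phi_i-e_i\rangle_K^2
\le2\langle f,\bar Lf\rangle_K+2\eps^2\|f\|_K^2\lesssim\langle f,\bar Af\rangle_K .
\]
Hence $\Theta\lesssim1$ on $\Omega$. On $\Omega^c$ we use the almost sure bounds
$\Theta^2\le\kappa^2/\lambda$, $\T_1\le2M$ and
$\T_2\le M+(\kappa+2)\|f_\lambda\|_K\lesssim\lambda^{-1/2}$. They follow from \eqref{contr},
$\|W\|\le\lambda$ and $b_i-u_i=f_\rho(\mu_{x_i})-f_\lambda(\mu_{\hat x_i})$. Thus $\Omega^c$
contributes $\lesssim\lambda^{-2}\lambda^4$ to the expectation.
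\end{proof}

When \eqref{large} fails, $\Theta$ may be large. The next lemma is a substitute for
Lemma~\ref{theta} which holds for every $\lambda>0$.

\begin{lem}\label{clip}
Let $T>0$ and $\psi(t)=\min\{t^2,T^2\}$. The nonnegative random variable
\[
U=\sup_{f\in\HK}\Big\{\int\psi(f)\,d\rho_{X_\mu}-4\|Sf\|_n^2-2\lambda\|f\|_K^2\Big\}
\]
satisfies $EU\le6T^2\G(\lambda)/n$.
\end{lem}

\begin{proof}
Enumerate an orthonormal basis of the separable space $\HK$ consisting of eigenvectors of
$L_K$, with eigenvalues $\sigma_j\ge0$. Let $\mathcal V_k$ be the span of its first $k$
elements, and let $U_k$ be the above supremum taken over $\mathcal V_k$. The expression in
braces is continuous in $f$ and vanishes at $0$, so $0\le U_k\uparrow U$. It is therefore
enough to bound $EU_k$.

Write $\Psi(f)=\int\psi(f)\,d\rho_{X_\mu}$ and $\Psi_n(f)=\frac1n\sum_i\psi(f(\mu_{x_i}))$.
Put $s=T^2/n$ and $F(f)=s^{-1}\big(\frac12\Psi(f)-\Psi_n(f)\big)$. A random variable $Z$ with
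values in $[0,1]$ satisfies $Ee^{-Z}\le1-EZ/2\le e^{-EZ/2}$. Applying this to
$\psi(f(\mu_{x_i}))/T^2$ gives $Ee^{F(f)}\le1$ for each fixed $f$. Let $\nu$ be the centred
Gaussian measure on $\mathcal V_k$ with covariance $s\lambda^{-1}I$, and let
$\Lambda=\log\int e^F\,d\nu$. By Fubini's theorem and Jensen's inequality, $E\Lambda\le0$.

Let $\zeta$ be a centred Gaussian vector in $\mathcal V_k$ with covariance
$s(L_K+\lambda I)^{-1}$, independent of the data. For $f\in\mathcal V_k$, the relative entropy
of the law of $f+\zeta$ with respect to $\nu$ is
\[
\frac{\lambda\|f\|_K^2}{2s}+\frac12\sum_{j\le k}
\Big[\log\Big(1+\frac{\sigma_j}\lambda\Big)-\frac{\sigma_j}{\sigma_j+\lambda}\Big]
\le\frac{\lambda\|f\|_K^2}{2s}+\frac{\G(\lambda)}2 .
\]
By the Donsker--Varadhan inequality, $E_\zeta F(f+\zeta)$ is at most this entropy plus
$\Lambda$. Thus, for every sample and all $f\in\mathcal V_k$,
\begin{equation}\label{dv}
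\tfrac12E_\zeta\Psi(f+\zeta)\le E_\zeta\Psi_n(f+\zeta)+\tfrac12\lambda\|f\|_K^2
+\tfrac12s\G(\lambda)+s\Lambda .
\end{equation}
For real $t,z$ we have $|t|\le\max\{|t+z|,|t-z|\}$, and hence
$\psi(t)\le\psi(t+z)+\psi(t-z)$. As $\zeta$ is symmetric, this gives
$\Psi(f)\le2E_\zeta\Psi(f+\zeta)$. Also
$E_\zeta\Psi_n(f+\zeta)\le\|Sf\|_n^2+E_\zeta\|S\zeta\|_n^2$. Multiplying \eqref{dv} by $4$,
we obtain
\[
U_k\le4E_\zeta\|S\zeta\|_n^2+2s\G(\lambda)+4s\Lambda .
\]
Finally, $EE_\zeta\|S\zeta\|_n^2=E_\zeta\|\zeta\|_\rho^2\le s\N(\lambda)\le s\G(\lambda)$.
Hence $EU_k\le6s\G(\lambda)$.
\end{proof}

\subsection{Proofs of the error bounds and rates}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Let $h=\fh-f_\lambda$. The last term in Proposition~\ref{bias} is $\lesssim n^{-1/2}$, since
its numerator is $\lesssim\sqrt\lambda$. So Propositions~\ref{noise} and~\ref{bias} give
\begin{equation}\label{sum}
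\big(E(\T_1+\T_2)^2\big)^{1/2}\lesssim
\lambda^r+\sqrt{\frac{1+\N(\lambda)}n}+\eta+\frac1{d^\alpha\sqrt\lambda}.
\end{equation}
By \eqref{basic}, $\|h\|_\rho\le\Theta(\T_1+\T_2)$. The second assertion now follows from
Lemma~\ref{theta}, \eqref{approx}, \eqref{sum} and $\lambda\le\lambda^r$.

For the first assertion, note that $|f_\rho|\le M$. Hence
\[
|\pi_M(\fh)-f_\rho|\le\min\{|\fh-f_\rho|,2M\}\le\min\{|h|,2M\}+|f_\lambda-f_\rho| .
\]
With $U$ as in Lemma~\ref{clip} for $T=2M$, it follows that
\[
\|\pi_M(\fh)-f_\rho\|_\rho\le2\big(\|Sh\|_n^2+\lambda\|h\|_K^2\big)^{1/2}+\sqrt U+R\lambda^r .
\]
Put $\hat\eps^2=\frac1n\sum_i\|e_i\|_K^2$. Then $\|Sh-\hat Sh\|_n\le\hat\eps\|h\|_K$, so
\[
\big(\|Sh\|_n^2+\lambda\|h\|_K^2\big)^{1/2}\le\|A^{1/2}h\|_K+\hat\eps\|h\|_K
\le\Big(1+\frac{\hat\eps}{\sqrt\lambda}\Big)(\T_1+\T_2).
\]
Since $E\hat\eps^2\le\eps^2\lesssim\lambda$, the Schwarz inequality, \eqref{sum} and
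Lemma~\ref{clip} give \eqref{general}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Since $r_0\le r$, we have $d^{-\alpha}\le\lambda\le1$, and Theorem~\ref{thm1} applies. As
$\lambda\ge n^{-1/(2r+\beta)}$, we have
$(1+\G(\lambda))/n\lesssim\lambda^{-\beta}/n\le\lambda^{2r}$. Moreover,
\[
\eta+d^{-\alpha}\lambda^{-1/2}\lesssim d^{-\alpha/2}\le d^{-\alpha r_0}\le\lambda^r .
\]
So the right side of \eqref{general} is
$\lesssim\lambda^r=\max\{n^{-r/(2r+\beta)},d^{-\alpha r_0}\}$, which proves \eqref{rate}.

If $2r+\beta>1$, then $n\lambda/\log(e/\lambda)\ge n^{1-1/(2r+\beta)}/\log(en)$. Hence
\eqref{large} holds for all $n\ge n_0(r,\beta,\kappa)$, and $\pi_M$ can then be omitted. For
$n<n_0$, comparison with $f=0$ in \eqref{alg} gives
$\|\fh\|_K\le M/\sqrt\lambda\le M\sqrt{n_0}$. These values of $n$ are covered by enlarging the
constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm4}]
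The map $K_\mu\mapsto\Phi(\mu)$ extends to a linear isometry on $\HK$. Use \eqref{smooth} with
$\mu=\mu_{x_i}$ and $\mu'=\mu_{\hat x_i}$. The linear term has conditional mean zero given
$x_i$, so $\eta\le L'B_{\widetilde K}/d$. Since $\lambda\ge d^{-2/(2r+1)}\ge d^{-1}$,
Theorem~\ref{thm1} applies, and its last two terms are
$\lesssim d^{-1}\lambda^{-1/2}\le\lambda^r$. The other terms and the removal of $\pi_M$ are
handled as in the proof of Theorem~\ref{thm2}.

For the linear kernel, take $\Phi(\mu)=\mu$, $L=1$ and $L'=0$. For the Gaussian kernel, let
$G$ be a linear isometry from $H$ onto a space of centred Gaussian random variables. Take
$\Phi(\mu)=e^{\mathrm iG(\mu)/\tau}$ in complex $L^2$, regarded as a real Hilbert space, and
$J_\mu h=\mathrm i\Phi(\mu)G(h)/\tau$. The inequalities $|e^{\mathrm it}-1|\le|t|$ and
$|e^{\mathrm it}-1-\mathrm it|\le t^2/2$ give \eqref{holder} with $\alpha=1$, $L=1/\tau$, and
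\eqref{smooth} with $L'=\sqrt3/(2\tau^2)$.
\end{proof}

\begin{rmk}\label{need}\rm
Without \eqref{suff}, the term $d^{-\alpha/2}\lambda^{-1/2}$ in \cite{YH} does occur. Take
$\widetilde X=\{-1,0,1\}$ and $\widetilde K(v,v')=vv'$, so that $\mu_x$ can be identified with
the mean of $x$. Let $(x,y)$ equal $(\delta_0,-1)$ or $(\frac12(\delta_{-1}+\delta_1),1)$ with
equal probabilities. Then $\mu_x=0$ and $f_\rho=0$. Take $d_i=d$, $\lambda_2=0$, and
$K=\varphi\otimes\varphi$ with $\varphi(\mu)=\sqrt\lambda+|\mu|^\alpha$. As $n\to\infty$, the
estimator converges almost surely to $a\varphi$, where
$a=E[y\varphi(\mu_{\hat x})]/(E\varphi(\mu_{\hat x})^2+\lambda)$. By Khintchine's inequality
the numerator is of order $d^{-\alpha/2}$. The denominator is of order $\lambda$. The limiting
error $a\sqrt\lambda$ is thus of order $d^{-\alpha/2}\lambda^{-1/2}$.
\end{rmk}

\section{Lower bounds on learning rates}\label{sec5}

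For part (a) of Theorem~\ref{thm3} we construct two families of measures. Their embeddings are
about $d^{-1/2}$ apart, yet a bag of size $d$ carries no information about the family it came
from.

For $q=2,4,8,\dots$, let $\mathbb F_q$ be the field with $q$ elements, and put
$w_q=\omega_{\lceil q/4\rceil}$. Let $\widetilde X$ be the one-point compactification of the
disjoint union of the discrete sets $\mathbb F_q^2$. It is compact and metrizable. Set
$\widetilde K(v,v)=w_q$ for $v\in\mathbb F_q^2$, and let $\widetilde K$ vanish at all other
pairs. Since $w_q\to0$, this is a Mercer kernel. It is characteristic, because $\mu_x$
determines the mass of every point other than $\infty$.

For $c\in\{0,1\}$, let $\mathcal P_{q,c}$ be the set of polynomials over $\mathbb F_q$ of the
form $p(t)=ct^{q/2}+\sum_{j<q/2}a_jt^j$. Let $x_p$ be the uniform distribution on the graph
$\{(t,p(t)):t\in\mathbb F_q\}\subset\mathbb F_q^2$. Define
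\[
\Gamma=\{0\}\cup\bigcup_q\{\mu_{x_p}:p\in\mathcal P_{q,0}\}\subset H .
\]

\begin{lem}\label{poly}
{\rm(i)} If $p$ is uniform on $\mathcal P_{q,c}$ and $d\le q/2$, then the law of a bag of size
$d$ from $x_p$ does not depend on $c$.

{\rm(ii)} If $p\in\mathcal P_{q,1}$, then
$\operatorname{dist}_H(\mu_{x_p},\Gamma)=\sqrt{w_q/q}$.
\end{lem}

\begin{proof}
The bag is $(t_s,p(t_s))_{s\le d}$, where the $t_s$ are uniform, independent of each other and
of $p$. They take at most $q/2$ distinct values. By Lagrange interpolation, the affine map from
$(a_j)_{j<q/2}$ to the values of $p$ at these distinct points is onto. So, given the $t_s$,
those values are independent and uniform for either $c$. This proves (i).

For (ii), note that $\|\mu_{x_p}\|_H^2=w_q/q$. Embeddings that belong to another field are
orthogonal to $\mu_{x_p}$, so they are no closer to it than $0$ is. If
$p'\in\mathcal P_{q,0}$, then $p-p'$ has degree $q/2$ and hence at most $q/2$ zeros. Therefore
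\[
\|\mu_{x_p}-\mu_{x_{p'}}\|_H^2=\frac{2w_q}{q^2}\,\#\{t:p(t)\ne p'(t)\}\ge\frac{w_q}q .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}(a)]
Put $\chi=0$ if $r<1/2$ and $\chi=1$ if $r\ge1/2$. Define
\[
\varphi(\mu)=\chi+\operatorname{dist}_H(\mu,\Gamma)^\alpha,\qquad
K(\mu,\mu')=\varphi(\mu)\varphi(\mu').
\]
On $X_\mu$ we have $0\le\varphi\le2$ and
$\|K_\mu-K_{\mu'}\|_K=|\varphi(\mu)-\varphi(\mu')|\le\|\mu-\mu'\|_H^\alpha$. So the triple is
admissible, and it does not depend on $n$ or $d$.

Given $d$, choose $q$ with $2d\le q<4d$ and put $\Delta=(w_q/q)^{\alpha/2}\le1$. By
Lemma~\ref{poly}(ii), $\varphi(\mu_{x_p})=\chi+c\Delta$ for $p\in\mathcal P_{q,c}$. Let
$b=\Delta^{2r}/4$ if $\chi=0$, and $b=1/4$ if $\chi=1$. For $\theta\in\{1/2,1\}$ define a meta
distribution as follows. Draw $c\in\{0,1\}$ with $\mathrm{Prob}\{c=1\}=\theta$. Draw $p$
uniformly from $\mathcal P_{q,c}$ and set $x=x_p$. Draw $y\in\{-1,1\}$ with conditional mean
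\[
f_\theta(\mu_x)=\frac{b\,\varphi(\mu_x)}{\chi+\theta\Delta}
=b\,\frac{\chi+c\Delta}{\chi+\theta\Delta}\in[0,2b].
\]

We check the assumptions. The operator $L_K$ has rank one, with eigenfunction $\varphi$ and
eigenvalue $\sigma=\|\varphi\|_\rho^2\le4$. Hence
$\N(\lambda)\le\min\{1,\sigma/\lambda\}\le4\lambda^{-\beta}$. Also $f_\theta=L_K^rg$ with
$\|g\|_\rho\le2b\sigma^{-r}$. This is at most $1$, because $\sigma\ge\Delta^2/2$ if $\chi=0$
and $\sigma\ge1$ if $\chi=1$.

The conditional law of $y$ depends on $p$ only through $c$. So by Lemma~\ref{poly}(i) the bag
is independent of $(c,y)$, and its law does not depend on $\theta$. The law of $y$ does not
depend on $\theta$ either, since $Ey=b$. Thus $\widehat D$ has the same law under both meta
distributions, for every $n$.

On the other hand, where $c=1$ the difference $f_{1/2}-f_1$ equals $\Delta^{2r}/4$ if
$\chi=0$, and equals $\Delta/(8+4\Delta)$ if $\chi=1$. In both cases it is at least
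$\Delta^{2r_0}/12$. Let $\nu$ be the law of $\mu_x$ given $c=1$. Both marginals
$\rho_{X_\mu}$ are at least $\nu/2$. So for any estimator $\hat f$, the larger of its two risks
is at least
\[
\frac1{2\sqrt2}E\Big[\|\hat f-f_{1/2}\|_{L^2_\nu}+\|\hat f-f_1\|_{L^2_\nu}\Big]
\ge\frac{\Delta^{2r_0}}{24\sqrt2}.
\]
Finally, $w_q\ge\omega_d$ and $\alpha r_0\le1/2$ give
$\Delta^{2r_0}\ge(\omega_d/(4d))^{\alpha r_0}\ge\frac12(\omega_d/d)^{\alpha r_0}$, and
$48\sqrt2<70$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}(b)]
The upper bound is Theorem~\ref{thm2}, whose constant is uniform over admissible triples. For a
given $d$, apply (a) to a sequence with $\omega_d=1$. This gives the lower bound
$d^{-\alpha r_0}/70$. It remains to prove a lower bound of order $n^{-r/(2r+\beta)}$. This is
a standard application of Assouad's method \cite{Ts}. We include it to cover bounded labels for
all $r$ and $\beta$.

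Let $k=\lceil n^{\beta/(2r+\beta)}\rceil$, $\widetilde X=\{1,\dots,k\}$,
$\widetilde K(v,v')=\mathbf 1_{v=v'}$ and $K(\mu,\mu')=k^{1-1/\beta}\langle\mu,\mu'\rangle_H$.
The triple is admissible, since $X_\mu$ has diameter at most $\sqrt2$. Let $x$ be uniform on
the Dirac masses $\delta_1,\dots,\delta_k$. Then $L_K=\sigma I$ on $L^2_{\rho_{X_\mu}}$ with
$\sigma=k^{-1/\beta}$, and $\N(\lambda)\le k(\sigma/\lambda)^\beta=\lambda^{-\beta}$. Put
$a=\sigma^r/4$. For $z\in\{-1,1\}^k$, let $y\in\{-1,1\}$ have mean $az_j$ given $x=\delta_j$.
Then \eqref{reg} holds with $R=1$.

If $z$ and $z'$ differ in one coordinate, the relative entropy between the two laws of the data
is
\[
\frac nk\,a\log\frac{1+a}{1-a}\le\frac{3na^2}k\le\frac3{16}.
\]
By Pinsker's inequality their total variation distance is below $1/2$. So, for uniformly random
$z$, any guess of $z_j$ is wrong with probability at least $1/4$. Take the sign of
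$\hat f(\mu_{\delta_j})$ as the guess. Each wrong guess contributes at least $a/k$ to the
$L^1_{\rho_{X_\mu}}$ error, which is at most the $L^2_{\rho_{X_\mu}}$ error. The average risk
is therefore at least $a/4\ge2^{-4-r/\beta}n^{-r/(2r+\beta)}$.
\end{proof}

\section{Learning rates of the distributed algorithm}\label{sec6}

We apply Section~\ref{sec4} to each local data set, with $n$ replaced by $n/m$, and mark the
local quantities with a subscript $j$. The decomposition \eqref{decomp} separates the noise,
which averaging reduces, from the bias, which is already small on each machine.

\begin{proof}[Proof of Theorem~\ref{thm5}]
Write $\lambda=\lambda_1$. Condition \eqref{size} says that
$d^{-\alpha}\le\lambda^{\max\{2r,1\}}$. Hence $d^{-\alpha}\le\lambda$ and
$\eta\le\eps\lesssim\lambda^{\max\{r,1/2\}}$. By \eqref{machines} and $\lambda\ge1/n$,
condition \eqref{large} holds with $n/m$ in place of $n$. In particular $n\lambda/m\ge1$.
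Since $\lambda^{-\beta}/n=\lambda^{2r}$, Propositions~\ref{noise} and~\ref{bias} and
Lemma~\ref{theta} give
\begin{equation}\label{local}
E[\Theta_j^2\T_{1,j}^2]\lesssim m\lambda^{2r},\qquad
E[\Theta_j^2\T_{2,j}^2]\lesssim\lambda^{2r}.
\end{equation}
Let $\xi^{(j)}$ be the noise vector of the $j$-th data set, and put
$t_j=(A_j+W_j)^{-1}\hat S_j^T\xi^{(j)}$. By \eqref{decomp},
\[
\overline{\fh}-f_\lambda=\frac1m\sum_{j=1}^mt_j+\frac1m\sum_{j=1}^m(A_j+W_j)^{-1}v_j .
\]
By \eqref{contr}, $\|t_j\|_\rho\le\Theta_j\T_{1,j}$ and
$\|(A_j+W_j)^{-1}v_j\|_\rho\le\Theta_j\T_{2,j}$. So the second average has expected norm
$\lesssim\lambda^r$.

Suppose that the $V_{D_j}$ do not depend on the labels. Then the $W_j$ are
$\mathcal F$-measurable. Conditionally on $\mathcal F$, the $t_j$ are therefore independent and
centred, and \eqref{local} gives
\begin{equation}\label{avg}
E\Big\|\frac1m\sum_jt_j\Big\|_\rho^2=\frac1{m^2}\sum_jE\|t_j\|_\rho^2\lesssim\lambda^{2r}.
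\end{equation}
Suppose instead that $c_V\lambda_2\le\lambda/\sqrt m$. The same argument proves \eqref{avg}
for $t_j^0=A_j^{-1}\hat S_j^T\xi^{(j)}$ in place of $t_j$. Moreover
$t_j-t_j^0=-(A_j+W_j)^{-1}W_jt_j^0$, so
\[
\|t_j-t_j^0\|_\rho\le\Theta_j\|A_j^{-1/2}W_jA_j^{-1/2}\|\,\T_{1,j}
\le m^{-1/2}\Theta_j\T_{1,j}.
\]
By \eqref{local}, this has expectation $\lesssim\lambda^r$. In both cases
$E\|\overline{\fh}-f_\lambda\|_\rho\lesssim\lambda^r$, and \eqref{approx} completes the proof.
\end{proof}

\section{Conclusion}

For H\"older kernels on characteristic mean embeddings, the minimax rate of two-stage
distribution regression is $n^{-r/(2r+\beta)}+d^{-\alpha\min\{r,1/2\}}$ for all
$r,\beta,\alpha\in(0,1]$. The multi-penalty scheme attains it, after clipping if
$2r+\beta\le1$. If $2r+\beta>1$, its distributed version reaches the one-stage rate with bags
of the same sharp size. The lower bound is a worst case over kernels, and Theorem~\ref{thm4}
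shows that smooth kernels admit smaller bags when $r>1/2$. We do not claim that the size in
Theorem~\ref{thm4} is optimal. The minimax bag size for a fixed Gaussian kernel, where an
estimator could correct the second-stage bias explicitly, remains to be determined.

\end{document}
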